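# How deep must a Graph Neural Network be? A sharp threshold on the Contextual Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of oversmoothing explain why particular Graph Neural Networks (GNNs) stop improving after a few layers. They do not say how many layers the task itself needs. We determine this number on the two-class Contextual Stochastic Block Model with $N$ nodes, weak features of z-score $z$, graph signal-to-noise ratio $\kappa>1$, and degree at least polylogarithmic in $N$. It is

$$L^\star=\frac{\log\big(1/(z^2+1/N)\big)}{\log\kappa}.$$

With $(1-\gamma)L^\star$ layers, for any fixed $\gamma>0$, every network of moderate width performs at chance level. The network may use arbitrary nonlinearities, node identifiers and unlimited global computation between layers. We require that it read the graph through neighborhood sums of bounded messages, perturbed by a noise that is a vanishing fraction of their natural fluctuation. With $(1+\gamma)L^\star$ layers, an explicit network of width one reaches the Bayes-optimal overlap of the block model. The threshold can exceed the diameter of the graph by an unbounded factor. The lower bound is non-asymptotic and uses no tree approximation.

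## 1 Introduction

GNNs classify nodes by repeatedly aggregating messages along edges, and the number of rounds is a basic design choice. Stacking many graph convolutions eventually makes the nodes indistinguishable [2, 3]. Wu, Chen, Wang and Jadbabaie [1] explained why this *oversmoothing* starts early. On the Contextual Stochastic Block Model (CSBM) [4], a convolution both denoises each class and mixes the classes. They argue that denoising is exhausted once the depth reaches the diameter of the graph, so that the best depth is $O(\log N/\log\log N)$.

Their analysis concerns two linear propagation rules. It leaves open which conclusions belong to those rules and which belong to the classification problem:

> *How much can one layer denoise when the architecture is arbitrary?*
>
> *How many layers does node classification need, and does the diameter limit the useful depth?*

We answer both questions in terms of the Kesten–Stigum ratio $\kappa$. For a sparse graph with edge probabilities $p$ within classes and $q$ across classes, $\kappa\approx N(p-q)^2/(2(p+q))$. We show that a layer can multiply the available information about the labels by essentially at most $\kappa$, and that this rate can be sustained until the classes are found.

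While neighborhoods are trees and the network is local, such a rate is what broadcasting on trees predicts. The difficulty lies beyond that range. With average degree $d$, the diameter is about $\log N/\log d$, whereas we must follow the network for up to $\log N/\log\kappa$ layers. When $\kappa$ is bounded, every representation depends on every edge for almost all of this time. Our proof removes one node at a time and bounds the information about its label by the same quantity for a network with one layer fewer.

**This paper makes three contributions:**

- We prove a non-asymptotic bound on the performance of every noisy message-passing network, including networks with global attention and normalization (Theorem 1).
- We show that the bound gives the exact leading-order depth. The best achievable overlap jumps at $L^\star$ from zero to the Bayes-optimal value of the block model (Theorem 2).
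- We identify a residual connection that attains the optimal rate. For bounded $\kappa$, repeated convolution and Personalized PageRank are strictly slower, even after centering (Section 4).

## 2 Additional Related Work

**Depth of GNNs.** Keriven [5] showed that a finite amount of smoothing helps in latent space models. Wang, Baranwal and Fountoulakis [6] analyzed convolutions with the top eigenvector removed. On bounded-degree CSBMs, Baranwal [7] showed that the Kesten–Stigum ratio governs the value of depth for a specific classifier on the limiting tree. These results fix the architecture. Loukas [8] proved depth–width lower bounds for general message-passing networks on worst-case graphs.

**Limits of iterative algorithms.** Approximate message passing (AMP) is optimal among first-order methods on dense random matrices for any *fixed* number of iterations [9, 10]. The closest lower bound to ours is that of Simchowitz, El Alaoui and Recht [11], who showed that logarithmically many matrix–vector products are needed to find the spike of a *Gaussian* matrix. We take from them the idea of bounding recursively the correlation between the queries and the signal. Their argument relies on exact Gaussian conditioning, which is unavailable for a graph. Our bound covers sparse graphs, parallel queries and a different message on every edge.

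**Tools.** Lemma 1 is a discrete relative of the van Trees inequality [12]. The Brownian representation of adaptive Gaussian observations also appears in differential privacy [13]. Our upper bound combines known ideas: Chebyshev filters [14], non-backtracking propagation [15], leave-one-out estimates [16] and spectrally initialized AMP [17, 18]. The main novelty is the lower bound.

## 3 Problem Setting and Main Results

We describe the data and the networks, then state the results. All proofs are in the appendices.

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $|\cdot|_1,|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms. The operator norm is $\|\cdot\|$, and $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over product measures. Constants $C$ may change from line to line and are absolute in the lower bound.

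### 3.2 Theoretical Analysis Framework

**Contextual Stochastic Block Model.** The labels $\sigma_v\in\{\pm1\}$, $v\in[N]$, are independent and uniform. Given the labels, edges are independent, with probability $p$ within classes and $q$ across classes, where $1/N\le q<p\le1/2$. Let $A$ be the adjacency matrix, with zero diagonal, and put

$$r=\frac{p+q}2,\quad \Delta=\frac{p-q}2,\quad d=Nr,\quad \kappa=\frac{N\Delta^2}{r(1-r)},\quad \bar\kappa=\frac{N\Delta^2}{q(1-q)}.$$

Given the labels, the features $X_v\sim Q_{\sigma_v}$ are independent of each other and of $A$. They have *strength at most* $\varepsilon$ if $H^2(Q_+,Q_-)\le\varepsilon$. Gaussian features $\mathcal N(z\sigma_v,1)$ have strength at most $z^2$, and $z$ is the z-score used in [1]. Revealing each label with probability $\alpha$ adds at most $2\alpha$ to the strength.

**Networks.** A network has depth $L$, width $w$ and noise level $\tau$. Let $\mathcal F_0$ be generated by all the features and an independent random seed. At layer $t$, the network chooses an $\mathcal F_{t-1}$-measurable message $\psi_t(u,v)\in[-1,1]^w$ for every ordered pair of nodes. It then observes

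$$Y_t(v)=\sum_u A_{uv}\,\psi_t(u,v)+\tau\,\xi_t(v)\qquad\text{for all }v,\tag{1}$$

where the $\xi_t(v)$ are independent standard Gaussian vectors. Let $\mathcal F_t$ be generated by $\mathcal F_{t-1}$ and $Y_t$. The output is any $\mathcal F_L$-measurable vector $h\in\mathbb R^N$.

Every message may thus depend on the entire history of every node. Up to the noise in (1), this covers sum and mean aggregation, attention with bounded scores, residual connections, normalization, virtual nodes and transformer blocks. The weights are arbitrary and may have been trained on other graphs.

Some limit on precision is necessary. If $\tau=0$, the message $\psi(u,v)=2^{-u}$ reveals the whole graph in one layer. For messages of order one, the sum in (1) fluctuates on the scale $\sqrt d$, and we allow $\tau$ to be much smaller than that.

**Overlap.** We measure performance by

$$\rho(h)=\frac{\langle h,\sigma\rangle^2}{N|h|^2},\qquad \rho(0)=0.$$

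If $h$ is a vector of predicted labels with accuracy $a$, then $\rho(h)=(2a-1)^2$. In particular, the network is not penalized for swapping the two classes.

### 3.3 Main Results

We measure the information in a $\sigma$-field $\mathcal F$ by

$$J(\mathcal F)=\sum_v\mathbb E\,m_v^2,\qquad m_v=\mathbb E[\sigma_v\mid\mathcal F,\sigma_{-v}],$$

where $\sigma_{-v}$ denotes all labels other than $\sigma_v$. This quantity controls how much of $\sigma$ any low-dimensional family of messages can capture.

**Lemma 1.** *If $\Gamma$ is an $\mathcal F$-measurable matrix with $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le k$, then $\mathbb E\,\sigma^\top\Gamma\sigma\le J(\mathcal F)+2k$.*

The dimension $k$ enters additively. For this reason, width will affect the starting point of the growth but not its rate.

Fix $N,p,q,w,\tau$ and $L\ge1$, and put

$$B=\bar\kappa\Big(wL+\bar\kappa+\frac{d\,wL^2}{\tau^2}\Big).$$

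For $0\le t\le L$, let $J_t(\varepsilon)$ be the supremum of $J(\mathcal F_t)$ over

- all models with at most $N$ nodes, the same $p,q$, and feature strength at most $\varepsilon$, and
- all networks of depth $t$, width $w$ and noise level $\tau\sqrt{t/L}$.

**Lemma 2.** *There are absolute constants $C_0,C$ with the following property. Suppose that*

$$\tau\ge C_0L^{3/2}(wL+\log N)^2.\tag{2}$$

*Then $J_0(\varepsilon)\le N\varepsilon$, and for $1\le t\le L$,*

$$\sqrt{J_t(\varepsilon)}\le\Big(1+\frac1L\Big)\sqrt{\bar\kappa\,J_{t-1}(\varepsilon+\bar\kappa/N)}+\sqrt{N\varepsilon}+C\sqrt B.$$

Iterating this estimate gives the general lower bound.

**Theorem 1.** *Suppose that $\bar\kappa\ge1$, the features have strength at most $\varepsilon$, and (2) holds. Every network of depth $L$, width $w$ and noise level $\tau$ satisfies*

$$\mathbb E\,\rho(h)\le CL^2\,\bar\kappa^{L}\Big(\varepsilon+\frac BN\Big).$$

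To show that this is sharp, we take Gaussian features, let $N\to\infty$, and set

$$\varepsilon_0=z^2+\frac1N,\qquad L^\star=\frac{\log(1/\varepsilon_0)}{\log\kappa}.$$

**Assumption 1.**

1. $p/q$ is bounded and $\kappa\to\kappa_\infty\in(1,\infty]$.
2. $0\le z\le(\log N)^{-\omega(1)}$ and $L^\star\to\infty$.
3. $w$ and $d/\tau^2$ are at most $N^{o(1)}$, and $w^2\log^4N\le\tau\le\sqrt d/\log^{10}N$.

The second condition says that the features are weak, which is when many layers are needed. It allows $z=0$. The third can be met for every degree from $\log^{28}N$ up to order $N$, and it makes the relative noise $\tau/\sqrt d$ vanish. We have not optimized the logarithmic powers.

Let $F(s)=\mathbb E\tanh(s+\sqrt sZ)$ with $Z$ standard normal. For $\kappa_\infty<\infty$, let $s_*$ be the positive solution of $s=\kappa_\infty F(s)$ and put $\rho_*=s_*/\kappa_\infty$. For $\kappa_\infty=\infty$, put $\rho_*=1$.

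**Theorem 2.** *Under Assumption 1, fix $\gamma\in(0,1)$.*

*(a) Every network of depth at most $(1-\gamma)L^\star$ has $\mathbb E\rho(h)\to0$.*

*(b) An explicit network of width one and depth at most $(1+\gamma)L^\star$ has $\rho(h)\to\rho_*$ in probability.*

*When $z=0$, no estimator with full access to the graph has expected overlap above $\rho_*+o(1)$.*

**Is the diameter a limit on useful depth?** Take $z=0$ and $d=N^{o(1)}$, so that the diameter is $(1+o(1))\log N/\log d$. If $p/q>1$ is fixed, then $\kappa$ has order $d$ and $L^\star$ is asymptotically the diameter. For polylogarithmic $d$ this is the scale $\log N/\log\log N$ found in [1]. In general, $L^\star$ exceeds the diameter by the factor $\log d/\log\kappa$, which diverges when $\kappa$ is bounded. Theorem 2 also covers dense graphs of diameter two, on which $\log N/\log\kappa$ layers are still required. Denoising can therefore continue long after every node has been reached, and for weak communities it has to.

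## 4 The effects of residual connections on the required depth

Consider the centered convolution

$$M=\frac{A-r(\mathbf 1\mathbf 1^\top-I)}{\sqrt{d(1-r)}}.$$

The optimal network *subtracts* the representation from two layers earlier:

$$h_{-1}=0,\qquad h_0=X,\qquad h_{t+1}=Mh_t-h_{t-1}.\tag{3}$$

To implement (3) through (1), node $u$ sends $h_t(u)/\log^8N$, clipped to $[-1,1]$. The receiver rescales the noisy sum and subtracts the global centering term. The network stops updating at the first time $T$ with $|h_T|\ge\sqrt N\log^2N$.

**Proposition 1.** *Under Assumption 1, with probability tending to one, $T\le(1+o(1))L^\star$ and $h_T/|h_T|$ is within $o(1)$ of a unit top eigenvector of $M$. Moreover, $\rho(h_T)\to1-1/\kappa_\infty$ in probability.*

Nonlinearity is needed only at the end.

**Proposition 2.** *Under Assumption 1, for every $\gamma>0$, a bounded number of further width-one layers achieves overlap within $\gamma$ of $\rho_*$ with probability tending to one.*

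By contrast, repeated convolution, APPNP [19] and initial residual connections all give polynomial filters with nonnegative coefficients.

**Proposition 3.** *Under Assumption 1 with $\kappa_\infty<\infty$, fix $\gamma>0$ and suppose that*

$$L\le(1-\gamma)\frac{\log(1/\varepsilon_0)}{\log\big((\kappa+1)^2/(4\kappa)\big)}.$$

*Then $\sup_{a_0,\dots,a_L\ge0}\rho\big(\sum_ja_jM^jX\big)\to0$ in probability.*

At $\kappa=2$, these filters gain at most a factor $9/8$ per layer, while (3) gains a factor $2$. They need almost six times the optimal depth, and this ratio diverges as $\kappa\downarrow1$.

## 5 Discussion

On the CSBM, the depth needed for classification is set by two numbers: the initial information $z^2+1/N$ and the gain $\kappa$ per layer. Within our model, neither moderate width nor global computation changes it to leading order.

The result has limits. The noise in (1) prevents a network from identifying individual neighbors, so exact arithmetic and max aggregation are not covered. If weights are trained on the same graph, the aggregations performed during training count toward $L$. Finally, the two bounds match only for degrees at least polylogarithmic in $N$. The corresponding threshold at bounded degree remains open.

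## A Proof of Lemma 1

The variable $\sum_{u\ne v}\Gamma_{vu}\sigma_u$ is measurable with respect to $(\mathcal F,\sigma_{-v})$, so it is orthogonal to $\sigma_v-m_v$. Hence

$$\mathbb E\,\sigma^\top\Gamma(\sigma-m)=\sum_v\mathbb E\,\Gamma_{vv}(1-m_v^2)\le k.$$

Also $\sigma^\top\Gamma m\le\frac12\sigma^\top\Gamma\sigma+\frac12|m|^2$. Adding the two bounds and rearranging proves the claim. ∎

## B Proof of Lemma 2

Put

$$k=wL,\qquad \tau_0=\frac{\tau}{\sqrt L},\qquad \eta=\frac{\sqrt k}{\tau_0},\qquad R=20\sqrt{k+\log N},\qquad\delta=\eta R^3.$$

By (2), $\delta\le8000/(C_0L)$. We take $C_0$ large, so $\delta$ is below any absolute constant needed below.

### B.1 Adaptive observations of a single row

Let $a_u\sim\mathrm{Bernoulli}(\mu_u)$ be at most $N$ independent variables, with variances $\nu_u=\mu_u(1-\mu_u)$. We observe

$$y_i=\sum_ua_u\psi_{i,u}+\tau_0\xi_i,\qquad i=1,\dots,k,$$

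where the $\xi_i$ are independent standard normals and $\psi_{i,u}\in[-1,1]$ is a function of $y_1,\dots,y_{i-1}$. Define

$$\psi_u=(\psi_{i,u})_{i\le k},\qquad \Sigma=\tau_0^2I+\sum_u\nu_u\psi_u\psi_u^\top,\qquad \phi_u=\Sigma^{-1/2}\psi_u.$$

Then $|\phi_u|\le\eta$ and $\sum_u\nu_u\phi_u\phi_u^\top\preceq I$.

Write $\mu^{[x]}=\mu e^x/(1-\mu+\mu e^x)$ for the tilted mean. Given real numbers $c_u$, define coefficients $b_{j,u}$ and tensors $T_j$ by

$$c_u\big(\mu_u^{[x]}-\mu_u\big)=\sum_{j\ge1}b_{j,u}x^j,\qquad T_j=\sum_ub_{j,u}\,\phi_u^{\otimes j}.$$

In particular, $b_{1,u}=c_u\nu_u$.

**Lemma 3.** *The variable $S=\mathbb E[\sum_uc_u(a_u-\mu_u)\mid y]$ satisfies*

$$\|S\|_{L^2}\le(1+C\delta)\|T_1\|_{L^2}+2\sum_{j\ge2}(2R)^j\|T_j\|_{L^2}+CN^{-10}|c|_1.$$

*Proof.* Given $a$, the density of $y$ is a product of Gaussian factors that involve only the coefficients chosen along $y$. So at each $y$, the density $f(y)$ and the posterior of $a$ equal those of the non-adaptive experiment with these coefficients frozen. Put $x=\Sigma^{-1/2}(y-\sum_u\mu_u\psi_u)$.

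**A Gaussian comparison.** Let $\mathbb E_G$ refer to the same adaptive experiment with $a_u\sim\mathcal N(\mu_u,\nu_u)$. There, $y$ has density

$$g(y)=(2\pi)^{-k/2}(\det\Sigma)^{-1/2}e^{-|x|^2/2}.$$

The successive standardized innovations are independent standard normals, and $|x|^2$ is the sum of their squares. Thus $|x|^2\sim\chi^2_k$. The posterior mean of $\sum_uc_u(a_u-\mu_u)$ is $T_1\cdot x$, and its posterior variance is $\sum_uc_u^2\nu_u-|T_1|^2$. The law of total variance gives

$$\mathbb E_G(T_1\cdot x)^2=\mathbb E_G|T_1|^2,\qquad\text{and also}\qquad |T_1|\le|c|_1.\tag{4}$$

**Fourier inversion.** Freeze the coefficients. For $\zeta\in\mathbb C^k$, with the bilinear dot product, let

$$\Lambda_u(\zeta)=\mathbb Ee^{(a_u-\mu_u)\zeta\cdot\phi_u},\qquad\Lambda(\zeta)=e^{\tau_0^2\zeta^\top\Sigma^{-1}\zeta/2}\prod_u\Lambda_u(\zeta).$$

For any real $\alpha$ with $|\alpha|\le R$, writing $\zeta=\alpha+i\omega$,

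$$f(y)=(2\pi)^{-k}(\det\Sigma)^{-1/2}\int_{\mathbb R^k}\Lambda(\zeta)e^{-\zeta\cdot x}\,d\omega.\tag{5}$$

The same formula gives $f(y)\,\mathbb E[a_u-\mu_u\mid y]$ if $\Lambda_u$ is replaced by $\tilde\Lambda_u=\mathbb E[(a_u-\mu_u)e^{(a_u-\mu_u)\zeta\cdot\phi_u}]$.

For $|\omega|\le R$, the number $|\zeta\cdot\phi_u|\le2R\eta$ is small. Hence $\tilde\Lambda_u/\Lambda_u=\mu_u^{[\zeta\cdot\phi_u]}-\mu_u$ and

$$\log\Lambda_u=\tfrac12\nu_u(\zeta\cdot\phi_u)^2+O(\nu_u|\zeta\cdot\phi_u|^3).$$

Summing over $u$ yields

$$\Lambda(\zeta)=e^{\zeta\cdot\zeta/2}(1+O(\delta))\qquad(|\omega|\le R).\tag{6}$$

Tilting by $\alpha\cdot\phi_u$ changes the variance of $a_u$ by a factor of at most two. So for all $\omega$,

$$\frac{|\Lambda(\zeta)|}{\Lambda(\alpha)}\le\exp\Big(-\frac{\tau_0^2}2|\Sigma^{-1/2}\omega|^2-\frac12\sum_u\nu_u\big(1-\cos(\omega\cdot\phi_u)\big)\Big).$$

If $|\Sigma^{-1/2}\omega|\le k^{-1/2}$, then every $|\omega\cdot\phi_u|\le1$, and the right side is at most $e^{-|\omega|^2/5}$. Elsewhere we keep only the first term of the exponent and use $\det\Sigma\le(N\tau_0^2)^k$. Since $\eta^{-2}\ge R^6$,

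$$(2\pi)^{-k/2}\int_{|\omega|>R}\frac{|\Lambda(\zeta)|}{\Lambda(\alpha)}\,d\omega\le5^{k/2}e^{-R^2/10}+(2N)^{k/2}e^{-1/(4\eta^2)}\le CN^{-20}.\tag{7}$$

Because $|\tilde\Lambda_u(\zeta)|\le\Lambda_u(\alpha)$, replacing one $\Lambda_u$ by $\tilde\Lambda_u$ changes this bound by at most a constant factor.

**Typical observations.** Suppose $|x|\le R$ and take $\alpha=x$. Then $e^{\zeta\cdot\zeta/2-\zeta\cdot x}=e^{-|x|^2/2-|\omega|^2/2}$. By (5)–(7), $f(y)=(1+O(\delta))g(y)$ and

$$S=\int_{|\omega|\le R}(1+O(\delta))\sum_{j\ge1}T_j\cdot(x+i\omega)^{\otimes j}\,\frac{e^{-|\omega|^2/2}}{(2\pi)^{k/2}}\,d\omega+O(N^{-20}|c|_1).$$

The term $T_1\cdot\omega$ integrates to zero, and its absolute value integrates to at most $|T_1|$. Therefore

$$|S|\le(1+C\delta)|T_1\cdot x|+C\delta|T_1|+2\sum_{j\ge2}(2R)^j|T_j|+CN^{-20}|c|_1.$$

We pass from $f$ to $g$, apply (4), and pass back on $\{|x|\le R\}$. Since $\mathbb P(\chi_k^2>R^2)\le N^{-20}$, this gives

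$$\mathbb E\big[(T_1\cdot x)^2;\,|x|\le R\big]\le(1+C\delta)\,\mathbb E|T_1|^2+CN^{-20}|c|_1^2.$$

**Atypical observations.** If $|x|>R$, take $\alpha=Rx/|x|$. Then (5)–(7) give $f/g\le Ce^{|x|^2/2+R^2/2-R|x|}$. Using the law of $|x|$ in the Gaussian experiment,

$$\mathbb P(|x|>R)\le C\int_{|x|>R}e^{-R|x|/2}dx\le Ce^{-R^2/4}\int_{\mathbb R^k}e^{-R|x|_1/(4\sqrt k)}dx\le CN^{-20}.$$

The last integral equals $(8\sqrt k/R)^k\le1$. On this event we use $|S|\le|c|_1$. Minkowski's inequality completes the proof. ∎

### B.2 Two facts about Hellinger distance

If a uniform sign is observed through laws with densities $f_\pm$, its posterior mean $m$ satisfies

$$\mathbb Em^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le H^2(f_+,f_-).\tag{8}$$

This already gives $J_0(\varepsilon)\le N\varepsilon$.

If $(f_s)_{s\in[-1,1]}$ is a smooth family with Fisher information $I(s)$, then Cauchy–Schwarz gives

$$H^2(f_1,f_{-1})\le2\int_{-1}^1\!\int(\partial_s\sqrt{f_s})^2\,ds\le\sup_sI(s).\tag{9}$$

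We apply (9) only to finite mixtures of fixed laws with smooth positive weights.

### B.3 Removing one node and one layer

Fix a model and a network in the definition of $J_t(\varepsilon)$, and fix a node $v$. Write the noise as $\tau_0\xi+\sqrt{t-1}\,\tau_0\xi'$ with independent standard Gaussian arrays $\xi,\xi'$.

**Step 1: the messages sent by $v$.** For each $u\ne v$, take an independent Brownian motion $\mathsf W_u$ and put

$$O_u(\theta)=A_{uv}\theta+\tau_0\mathsf W_u(\theta),\qquad0\le\theta\le k.$$

The edge $uv$ enters the sums at $u$ through at most $k$ scalars of the form $A_{uv}\psi+\tau_0\xi$, where $|\psi|\le1$ is determined by the past. We realize them successively as

$$\big(O_u(\theta+\psi^2)-O_u(\theta)\big)/\psi,$$

where $\theta$ is the sum of the squares of the earlier coefficients. If $\psi=0$, we use fresh auxiliary noise. Standardizing the unused final increment gives a variable $\xi_*(u)$ with

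$$\mathsf W_u(k)=\sum\psi\,\xi+\Big(k-\sum\psi^2\Big)^{1/2}\xi_*(u).\tag{10}$$

If no time is left, $\xi_*(u)$ is drawn afresh. By the Markov property, applied one increment at a time, the entries of $\xi$ and $\xi_*$ are independent standard normals. They are also independent of the labels, graph, features, seed and $\xi'$. Hence the network has the correct law.

**Step 2: an observer who knows the rest of the graph.** Let $\mathcal O$ consist of

- $\sigma_{-v}$, $X_{-v}$ and all edges not touching $v$,
- the seed, the auxiliary noise and $\xi'$,
- all the paths $O_u$.

Let $y$ list the vectors $\sum_uA_{uv}\psi_i(u,v)+\tau_0\xi_i(v)$ for $i\le t$, padded to $k$ scalars with zero queries. Then $(X_v,\mathcal O,y)$ determines $\mathcal F_t$ and $\sigma_{-v}$.

Fix the value of $X_v$, and replace $\sigma_v$ by a parameter $s\in[-1,1]$. That is, let $A_{uv}$ have conditional mean $p_u=r+\Delta s\sigma_u\in[q,p]$. Let $I(s,X_v)$ be the Fisher information of $(\mathcal O,y)$ about $s$. The Hellinger affinity of the full observation is the integral of the conditional affinity against $\sqrt{dQ_+dQ_-}$, a measure of mass between $1-\varepsilon/2$ and $1$. Thus (8) and (9) give

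$$\mathbb Em_v^2\le\varepsilon+\sup_{s,X_v}I(s,X_v).\tag{11}$$

From now on, $s$ and $X_v$ are fixed.

Given $\mathcal O$, the $A_{uv}$ are independent Bernoulli variables with means

$$\mu_u=p_u^{[\theta_u]},\qquad\theta_u=\frac{O_u(k)-k/2}{\tau_0^2},$$

and $y$ is an experiment of the type in Section B.1. Put $c_u=\Delta\sigma_u/(p_u(1-p_u))$. The score is the sum of the orthogonal terms

$$S_0=\sum_uc_u(\mu_u-p_u),\qquad S=\mathbb E\Big[\sum_uc_u(A_{uv}-\mu_u)\,\Big|\,\mathcal O,y\Big].$$

The $\chi^2$-divergence between the two possible laws of $O_u(k)$ is $e^{\eta^2}-1$. Hence $\operatorname{Var}(\mu_u\mid\sigma_{-v})\le2p_u^2(1-p_u)^2(e^{\eta^2}-1)$. The summands of $S_0$ are conditionally independent and centered, so

$$\mathbb ES_0^2\le4N\Delta^2\eta^2\le4\bar\kappa d\eta^2/N.\tag{12}$$

**Step 3: a network with one layer fewer.** Consider the model on the nodes $u\ne v$ with features $(X_u,A_{uv})$. By (9) and subadditivity, their strength is at most $\varepsilon+\bar\kappa/N$.

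Give a network on this model the original seed together with $\xi$, $\xi_*$ and $\xi'(v)$. It can simulate the first $t-1$ layers of the original network. It computes the sums at $v$ itself. At every other node it queries the smaller graph with noise $\sqrt{t-1}\,\tau_0\xi'$, and then adds the contribution of $v$ and the noise $\tau_0\xi$. Its final $\sigma$-field $\mathcal F'$ therefore satisfies

$$J(\mathcal F')\le J':=J_{t-1}(\varepsilon+\bar\kappa/N).$$

All messages up to and *including* layer $t$ are $\mathcal F'$-measurable. By (10), so are the $\theta_u$.

**Step 4: bounding the tensors.** Each $\theta_u$ equals $\eta^2(A_{uv}-\frac12)$ plus $\eta$ times a standard normal. So the event $E=\{\max_u|\theta_u|\le\eta R\}$ has probability at least $1-N^{-20}$. It is measurable with respect to both $\mathcal O$ and $\mathcal F'$.

Let

$$G(\mu,x)=\frac{e^x-1}{1+\mu(e^x-1)},\qquad G_j=\frac{\partial_x^jG}{j!}.$$

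Since $\mu^{[x]}-\mu=\mu(1-\mu)G(\mu,x)$, the coefficients in Lemma 3 are $b_{j,u}=\Delta\sigma_uG_j(p_u,\theta_u)$.

For $\mu\in[0,\frac12]$ and complex $|x|\le\frac32$, the denominator of $G$ has real part at least $\frac12$. Cauchy's estimate gives $|G_j|,|\partial_\mu G_j|\le C$ for $|x|\le\frac12$, uniformly in $j$. Hence, on $E$,

$$b_{j,u}=\Delta\big(\sigma_uG_j(r,\theta_u)+e_{j,u}\big),\qquad|e_{j,u}|\le C\Delta.\tag{13}$$

For real $\theta$ we also have $e^{-|\theta|}\le G_1(\mu,\theta)\le e^{|\theta|}$. So on $E$,

$$\nu_u=p_u(1-p_u)G_1(p_u,\theta_u)\ge\nu_*:=q(1-q)e^{-\eta R}.$$

The matrix $\Sigma$ depends on the labels, so we replace it by the $\mathcal F'$-measurable matrix $\hat\Sigma=\tau_0^2I+\nu_*\sum_u\psi_u\psi_u^\top$. On $E$ we have $\hat\Sigma\preceq\Sigma$. Therefore $\phi_u$ is the image of $\hat\phi_u=\hat\Sigma^{-1/2}\psi_u$ under a contraction that does not depend on $u$, and

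$$|T_j|^2\le b_j^\top K_jb_j,\qquad(K_j)_{uu'}=(\hat\phi_u\cdot\hat\phi_{u'})^j.$$

We have $\|K_1\|\le1/\nu_*$, $\operatorname{tr}K_1\le k/\nu_*$ and $|\hat\phi_u|\le\eta$. For positive semidefinite matrices, the entrywise product satisfies $\|K\circ K'\|\le\|K\|\max_uK'_{uu}$. It follows that

$$\|K_j\|\le\eta^{2j-2}/\nu_*,\qquad\operatorname{tr}K_j\le k\eta^{2j-2}/\nu_*.$$

Let $D_j=\operatorname{diag}(G_j(r,\theta_u))$. On $E$, $\|D_j\|\le g_j$, where $g_1=e^{\eta R}$ and $g_j=C$ for $j\ge2$. Apply Lemma 1 to $\mathcal F'$ and the matrix $\nu_*\eta^{2-2j}g_j^{-2}D_jK_jD_j\mathbf 1_E$. Together with (13), this gives

$$\|T_j\mathbf 1_E\|_{L^2}\le\frac{\Delta\,\eta^{j-1}}{\sqrt{\nu_*}}\Big(g_j\sqrt{J'+2k}+C\Delta\sqrt N\Big).\tag{14}$$

**Step 5: conclusion.** Apply Lemma 3 conditionally on $\mathcal O$ on the event $E$, and use $|S|\le|c|_1$ outside $E$. Note that

$$\frac{\Delta^2}{\nu_*}=\frac{e^{\eta R}\bar\kappa}N,\qquad N\Delta^2\le\bar\kappa,\qquad\sum_{j\ge2}(2R)^j\eta^{j-1}\le C\delta,\qquad|c|_1\le N\sqrt{2\bar\kappa},$$

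where the last bound uses $q\ge1/N$. With (14) and Minkowski's inequality, we obtain

$$\sqrt N\,\|S\|_{L^2}\le(1+C\delta)\sqrt{\bar\kappa J'}+C\sqrt{\bar\kappa(k+\bar\kappa)}.$$

This bound and (12) are uniform in $v$, $s$ and $X_v$. Insert them into (11), sum over $v$ and take square roots. Since $B=\bar\kappa(k+\bar\kappa+d\eta^2)$, and $C\delta\le1/L$ for large $C_0$, Lemma 2 follows. ∎

## C Proof of Theorem 1

Iterate Lemma 2 from $t=L$ down to $t=0$. The feature strength never exceeds $\varepsilon+L\bar\kappa/N\le\varepsilon+B/N$, and $(1+1/L)^L\le e$. Hence

$$\sqrt{J_L(\varepsilon)}\le C(L+1)\,\bar\kappa^{L/2}\sqrt{N\varepsilon+B}.$$

Lemma 1, with $\Gamma$ the projection onto $h$, gives $\mathbb E\rho(h)\le(J_L(\varepsilon)+2)/N$. Since $B\ge1$, the theorem follows. ∎

## D Proofs of Propositions 1–3

Write $\ell=\log N$, $\beta=\sqrt\kappa$ and $W=M-\beta\sigma\sigma^\top/N$. Constants may now depend on the parameters in Assumption 1. Estimates hold with probability tending to one.

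### D.1 Auxiliary results

**Norm.** We use the following bound from [20, Section 4]. Let a symmetric matrix have independent centered entries bounded by $K$, with row variance sums at most $V^2$. For $0<a\le1$, its norm exceeds $2(1+a)V+b$ with probability at most $Ne^{-ab^2/(CK^2)}$.

Given $\sigma$, this applies to $W+\beta I/N$ with $K^2=2/d$. Outside an event of probability $O(N^{-3})$, the classes are balanced enough that $V\le1+C\sqrt{\ell/N}$. Taking $a=b=\ell^{-4}$ gives

$$\|W\|\le2+\ell^{-3}\quad\text{with probability }1-O(N^{-3}).\tag{15}$$

**State evolution.** Suppose $\kappa_\infty<\infty$. Given $\sigma$, the off-diagonal entries of $W$ have variance $(1+o(1))/N$, and $N\,\mathbb E|W_{uv}|^j\to0$ for each $j\ge3$. The diagonal shift is negligible. With (15), Theorem 2.4 of [18] gives the following.

Let the initial vector $f_0$ be a fixed Lipschitz function, applied entrywise, of $\sigma$ and an independent Gaussian vector. Iterate

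$$\mathsf z^{t+1}=Wf_t-\mathsf b_tf_{t-1},\qquad f_{-1}=0,\qquad f_t=f_t(\mathsf z^t,\sigma)\ \ (t\ge1),$$

with entrywise Lipschitz functions. For each fixed $t$, the empirical law of $(\sigma,\mathsf z^{t+1})$ converges in Wasserstein-2 distance to that of a uniform sign and an independent $\mathcal N(0,\mathbb Ef_t^2)$ variable. Here $\mathsf b_t=\mathbb E\,\partial_{\mathsf z}f_t$, and expectations refer to the limiting laws. The theorem requires nonsingular limiting covariances. This holds below because each $f_t$ is strictly increasing in $\mathsf z^t$.

**The top eigenvector.** Define $U_{-1}=0$, $U_0=1$ and $U_{t+1}(x)=xU_t(x)-U_{t-1}(x)$. These are the orthonormal polynomials of the semicircle law, and

$$U_t(b+1/b)=b^t+b^{t-2}+\dots+b^{-t}.\tag{16}$$

Let $(\lambda_1,e)$ be the top eigenpair of $M$, with $|e|=1$. By interlacing, all other eigenvalues lie in $[-\|W\|,\|W\|]$. We claim that

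$$\lambda_1=\beta_1+1/\beta_1\ \text{ with }\ \beta_1=(1+o(1))\beta,\qquad\langle e,\sigma\rangle^2/N\to1-1/\kappa_\infty.\tag{17}$$

If $\kappa_\infty=\infty$, this follows from (15) and the Weyl and Davis–Kahan inequalities.

Otherwise, state evolution with $f_0=\sigma$ and $f_t=\mathsf z^t$ gives $\langle\sigma,U_t(W)\sigma\rangle/N\to0$ for every $t\ge1$. So the spectral measure $\varrho$ of $W$ at $\sigma/\sqrt N$ converges to the semicircle law. The rank-one perturbation identities

$$\beta\int\frac{d\varrho(x)}{\lambda_1-x}=1,\qquad\frac{N}{\langle e,\sigma\rangle^2}=\beta^2\int\frac{d\varrho(x)}{(\lambda_1-x)^2}$$

then give (17).

**An entrywise bound.** We claim that, uniformly over $t=O(\ell)$,

$$\|U_t(W)\|\le C\ell,\qquad|U_t(W)\sigma|_\infty\le C\ell^{9/2}.\tag{18}$$

The first bound follows from (15) and (16). For the second, let $\zeta$ be complex with $|\zeta|=1-1/\ell$, and put

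$$\mathsf R=\big((1+\zeta^2)I-\zeta W\big)^{-1}=\sum_{t\ge0}\zeta^tU_t(W).$$

For $|x|\le2+\ell^{-3}$, the roots of $1-x\zeta+\zeta^2$ have modulus at least $1-C\ell^{-3/2}$. So the series converges and $\|\mathsf R\|\le C\ell^2$. The same holds for the matrix $\mathsf R_v$ obtained by zeroing the off-diagonal entries of $W$ in row and column $v$.

Let $W_v$ be the removed row, and put $g=\mathsf R\sigma$ and $g^v=\mathsf R_v\sigma$. Since $|g^v(v)|\le C\ell^2$ and $|W_v|\le3$, the resolvent identity gives

$$|g-g^v|\le C\ell^2\big(|W_v\cdot g^v|+\ell^2\big).$$

Given $\sigma$, the row $W_v$ is independent of $g^v$. By Bernstein's inequality, with failure probability at most $N^{-5}$,

$$|W_v\cdot g^v|\le C\ell^{5/2}+C\ell\,|g^v|_\infty/\sqrt d.$$

Use $|g^v|_\infty\le|g|_\infty+|g-g^v|$ and $\sqrt d\ge\ell^4$ to get $|g-g^v|\le C\ell^{9/2}+C|g|_\infty/\ell$. Since $|g(v)|\le|g^v(v)|+|g-g^v|$, maximizing over $v$ gives $|g|_\infty\le C\ell^{9/2}$.

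A union bound covers $N$ equally spaced values of $\zeta$. The estimate extends to the whole circle because $g$ is $C\ell^4\sqrt N$-Lipschitz there. Cauchy's formula now proves (18).

### D.2 Proof of Proposition 1

First omit the clipping. The implemented recursion is then $h_{t+1}=Mh_t-h_{t-1}+\varsigma\xi_{t+1}$, with $\varsigma=\tau\ell^8/\sqrt{d(1-r)}\le2\ell^{-2}$. Its solution is

$$h_t=U_t(M)X+\varsigma\sum_{i=1}^tU_{t-i}(M)\xi_i.$$

For $t=O(\ell)$, the component of $h_t$ orthogonal to $e$ has norm at most $C\ell\sqrt N$, by (15) and (16).

Given the graph and labels, $\langle e,h_t\rangle$ is Gaussian. By (16) and (17), its second moment is at least

$$\beta_1^{2t}\big(z^2\langle e,\sigma\rangle^2+1\big)\ge\beta_1^{2t}N\varepsilon_0/C.$$

Every Gaussian variable $Z$ satisfies $\mathbb P(|Z|<\|Z\|_{L^2}/\ell)\le C/\ell$. So $|h_t|\ge\ell^2\sqrt N$ at the first $t$ with $\beta_1^{2t}\ge\ell^7/\varepsilon_0$. By Assumption 1, this gives $T\le(1+o(1))L^\star=O(\ell)$. At time $T$, the component orthogonal to $e$ has relative size $O(1/\ell)$. The overlap then follows from (17).

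It remains to show that clipping never acts before time $T$. With $\alpha_i=\beta\langle\sigma,h_{i-1}\rangle/N$, the recursion reads

$$h_i=Wh_{i-1}-h_{i-2}+\alpha_i\sigma+\varsigma\xi_i.$$

For $i<T$, the stopping rule therefore implies $|\alpha_i|\le C\ell^2$. Moreover,

$$h_t=U_t(W)X+\sum_{i=1}^tU_{t-i}(W)(\alpha_i\sigma+\varsigma\xi_i).$$

The feature noise and the $\xi_i$ are Gaussian and independent of $W$, so together they contribute at most $C\ell^{3/2}$ to every coordinate. By (18), the terms involving $\sigma$ contribute at most $C\ell^{15/2}$ when $t<T$. Thus $|h_t|_\infty\le\ell^8$ for all $t<T$. ∎

### D.3 Proof of Proposition 2

If $\kappa_\infty=\infty$, Proposition 1 suffices. Otherwise, let $\beta$ now denote $\sqrt{\kappa_\infty}$. Following the device in [17], we analyze the auxiliary iteration

$$x^{t+1}=Mf_t(x^t)-\mathsf b_tf_{t-1}(x^{t-1}),\qquad x^0=\sqrt{\beta^2-1}\,\sigma+Z,$$

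where $Z$ is an independent standard Gaussian vector and $f_{-1}=0$.

The rank-one part of $M$ acts only through the scalar $\langle\sigma,f_t(x^t)\rangle/N$. By induction on $t$, this scalar converges, and replacing it by its limit changes the iterates by $o(\sqrt N)$. State evolution then shows that $x^t$ has limiting law $\alpha_t\sigma+\mathcal N(0,v_t)$, where

$$\alpha_{t+1}=\beta\,\mathbb E[\sigma f_t],\qquad v_{t+1}=\mathbb Ef_t^2.$$

Take $f_t(x)=x/\beta$ for $t<t_0$, and $f_t(x)=\tanh(\alpha_tx/v_t)$ for $t\ge t_0$. Up to time $t_0$, we have $\alpha_t^2=\beta^2-1$ and $v_t=1$. From then on $f_t$ is the posterior mean. So $s_t=\alpha_t^2/v_t$ obeys $s_{t+1}=\beta^2F(s_t)$, and $f_t(x^t)$ has limiting overlap $F(s_t)$.

The function $F$ is increasing and strictly concave, with $F(0)=0$ and $F'(0)=1$ [21]. Hence $F(s_{t_0+j})\to\rho_*$ as $j\to\infty$, at a rate that does not depend on $t_0$. Fix $j$ large.

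For $t\le t_0$, we have $x^t=\beta^{-t}U_t(M)x^0$ and $|x^t|^2/N\to\beta^2$. By (15) and (16), both $x^{t_0}$ and $x^{t_0-1}$ lie within $(Ct_0\beta^{-t_0}+o(1))\sqrt N$ of the same vector $\pm\beta\sqrt N e$.

The next $j$ steps form an odd Lipschitz map of this pair, and that map does not depend on $t_0$. The actual network runs these $j$ steps with both inputs equal to $\beta\sqrt Nh_T/|h_T|$. Its messages lie in $[-1,1]$, and its noise has relative size $O(\tau/\sqrt d)=o(1)$. By Proposition 1, its output agrees up to sign with $f_{t_0+j}(x^{t_0+j})$ to within $(C_jt_0\beta^{-t_0}+o(1))\sqrt N$. Letting $t_0\to\infty$ proves the claim. ∎

### D.4 Proof of Proposition 3

Let $f(x)=\sum_ja_jx^j$ and fix a small $b>0$. By the semicircle law, a positive fraction of the eigenvalues of $M$ exceed $2-b$. The Gaussian feature noise is independent of $M$, so the projection of $X$ onto the corresponding eigenspace has squared norm at least $N/C_b$. Since $f$ is nondecreasing on $[0,\infty)$,

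$$|f(M)X|^2\ge Nf(2-b)^2/C_b.$$

A Gaussian tail bound gives $|\langle\sigma,M^jX\rangle|\le\|M\|^j(zN+\ell\sqrt N)$ for all $j\le L$. Hence, simultaneously for all nonnegative coefficients,

$$\rho(f(M)X)\le C_b\ell^2\varepsilon_0\Big(\frac{\|M\|}{2-b}\Big)^{2L}.$$

By (17), $\|M\|^2/4=(\kappa+1)^2/(4\kappa)+o(1)$. Since $\ell=\varepsilon_0^{-o(1)}$, the bound tends to zero when $b$ is small enough. ∎

## E Proof of Theorem 2

Since $p/q$ is bounded,

$$0\le\log(\bar\kappa/\kappa)\le\log(1+\Delta/q)\le C\min\{1,\sqrt{\kappa/d}\}=o(\log\kappa).$$

The condition $L^\star\to\infty$ implies $\kappa=N^{o(1)}$, and $L^\star=O(\log(1/\varepsilon_0))=O(\log N)$. So for $1\le L\le L^\star$ and large $N$, condition (2) holds and $B=N^{o(1)}$. In particular, $z^2+B/N\le\varepsilon_0^{1-o(1)}$. A network of depth zero can be padded to depth one. For $L\le(1-\gamma)L^\star$, Theorem 1 now gives

$$\mathbb E\rho(h)\le\varepsilon_0^{\gamma-o(1)}\to0,$$

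which proves (a).

Part (b) follows from Propositions 1 and 2. We cut off the first phase at depth $(1+\gamma/2)L^\star$ and let the number of final layers grow sufficiently slowly.

Finally, let $z=0$ and $\kappa_\infty<\infty$. Deshpande, Abbe and Montanari [21] proved that, when $Nr(1-r)\to\infty$, the minimum mean squared error for estimating $\sigma_1\sigma_2$ from $A$ tends to $1-\rho_*^2$. By Cauchy–Schwarz, every estimator satisfies

$$\mathbb E\rho(h)\le\frac1N\Big(\mathbb E\sum_{u,v}\mathbb E[\sigma_u\sigma_v\mid A]^2\Big)^{1/2}\to\rho_*.$$

The case $\kappa_\infty=\infty$ is immediate because $\rho\le1$. ∎
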